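# A short proof of the mean–variance bounds for a sum of logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crouzeix and Merikhi bound the sum of the logarithms of $n\ge2$ positive numbers from both sides in terms of their mean and standard deviation. We give a short, self-contained proof of their theorem. After a rescaling, both bounds follow from one identity whose terms all have the same sign. No extremal problem, quadrature rule or prior estimate of the extreme values is needed, and the identity also gives the cases of equality.

**Keywords.** Arithmetic and geometric means, variance, barrier methods, step-size.

**Mathematics Subject Classification.** 26D15, 90C22, 90C51.

## 1. Introduction

This note is concerned with the inequalities

$$n\ln(\bar x-\sigma_x\sqrt{n-1})\le A\le\sum_{i=1}^n\ln x_i\le B\le n\ln\bar x, \tag{I}$$

where $n\ge2$, the numbers $x_1,\dots,x_n$ are positive,

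$$\bar x=\frac1n\sum_i x_i,\qquad \sigma_x=\Big[\frac1n\sum_i(x_i-\bar x)^2\Big]^{1/2},$$

and

$$A=(n-1)\ln\Big(\bar x+\frac{\sigma_x}{\sqrt{n-1}}\Big)+\ln(\bar x-\sigma_x\sqrt{n-1}),$$

$$B=(n-1)\ln\Big(\bar x-\frac{\sigma_x}{\sqrt{n-1}}\Big)+\ln(\bar x+\sigma_x\sqrt{n-1}).$$

We set $\ln t=-\infty$ for $t\le0$.

These inequalities form Theorem 5 of Crouzeix and Merikhi [5], the central result of that paper. Applied to eigenvalues, they bound a log-determinant by means of two traces. This allows an explicit step to replace the line-search in a barrier method for semi-definite programming.

Our proof rests on a choice of origin. Measure the $x_i$ from either of the points $\bar x\pm\sigma_x/\sqrt{n-1}$ instead of from their mean. Then *the sum of the squares of the deviations equals the square of their sum*. Under this condition, the two inner inequalities of (I) reduce to the monotonicity of one elementary function.

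Section 2 reviews the earlier arguments and is not used afterwards. Section 3 contains the whole proof. Section 4 recovers the comparison of the step-size functions of [5].

## 2. A brief background on the known proofs

The proof in [5] optimizes $\sum\ln x_i$ with $\bar x$ and $\sigma_x$ fixed. It uses the Wolkowicz–Styan bounds on $\min x_i$ and $\max x_i$ [10] to settle the existence of an optimum. Lagrange multipliers then leave $n-1$ two-valued candidates, which are ordered by differentiating an auxiliary function. Rodin [8] obtains the same bounds, with their extremal samples, along similar lines. The fact that an extremal sample has $n-1$ equal terms is also an instance of Cîrtoaje's equal variable principle [4]; see also Brady [3]. For older bounds on determinants in terms of traces, see [6].

The shortest route known to us from the literature combines [10] with the Gauss–Radau bounds of Bai and Golub [1]. It has three steps:

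- (a) bound the extreme values of the sample;
- (b) take such a bound as the prescribed node of a two-point quadrature rule, and compute the other node and the weights;
- (c) determine the sign of the error from the Hermite remainder formula.

Our argument is related to this one, since it implicitly compares the logarithm with the same parabola. But with our choice of origin, (a) becomes the remark that a square is at most a sum of squares containing it, (b) disappears, and (c) is read off from an integrand.

The use of a monotone second-order Taylor quotient is an old device, familiar from Bennett's inequality [2]. For the logarithm it gives an estimate that is standard in interior point theory [7, 9]: if all $z_i>-1$, then

$$\|z\|-\ln(1+\|z\|)\le\sum_i\,[z_i-\ln(1+z_i)]\le-\|z\|-\ln(1-\|z\|).$$

Proposition 1 below is the case $\sum z_i=\pm\|z\|$ of this estimate, and we prove it in full. Our contribution is the observation that this special case, after rescaling, already gives the sharp bounds $A$ and $B$. We have not seen this reduction elsewhere.

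## 3. Proof of the inequalities

For $z>-1$, integrating $\dfrac{z}{1+tz}=z-\dfrac{tz^2}{1+tz}$ over $t\in[0,1]$ gives

$$\ln(1+z)=z-z^2g(z),\qquad\text{where}\quad g(z)=\int_0^1\frac{t\,dt}{1+tz}. \tag{1}$$

The function $g$ is strictly decreasing, because its integrand is so for each $t\in(0,1]$.

**Proposition 1.** *Let $z_1,\dots,z_n>-1$ satisfy $\sum z_i=s$ and $\sum z_i^2=s^2$. Then $\sum\ln(1+z_i)\le\ln(1+s)$ if $s\ge0$, and the reverse inequality holds if $s\le0$.*

*Proof.* If $s\le-1$, then $\ln(1+s)=-\infty$ and there is nothing to prove. Otherwise, (1) and the two hypotheses give

$$\ln(1+s)-\sum_i\ln(1+z_i)=\sum_i z_i^2\,[g(z_i)-g(s)]. \tag{2}$$

Since $z_i^2\le s^2$, we have $z_i\le s$ for all $i$ if $s\ge0$, and $z_i\ge s$ for all $i$ if $s\le0$. Hence every term on the right of (2) is nonnegative in the first case and nonpositive in the second. □

**Theorem 1** ([5, Theorem 5]). *The inequalities* (I) *hold for all $n\ge2$ and all $x_1,\dots,x_n>0$.*

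*Proof.* Set

$$u=\pm\frac{\sigma_x}{\sqrt{n-1}},\qquad a=\bar x-u,\qquad b=\bar x+(n-1)u,$$

so that $(n-1)\ln a+\ln b$ equals $B$ for the sign $+$ and $A$ for the sign $-$. For both signs,

$$\sum_i(x_i-a)=nu=b-a,\qquad \sum_i(x_i-a)^2=n\sigma_x^2+nu^2=n^2u^2=(b-a)^2. \tag{3}$$

It follows that $a>0$. Otherwise the $n\ge2$ numbers $x_i-a$ would all be positive, and the square of their sum would exceed the sum of their squares.

By (3), Proposition 1 applies to $z_i=x_i/a-1$ and $s=b/a-1$, and $s$ has the sign of $u$. Adding $n\ln a$ to both sides of its conclusion, we get $\sum\ln x_i\le B$ for the sign $+$ and $\sum\ln x_i\ge A$ for the sign $-$.

Finally, for the sign $-$ we have $a\ge b$, so $A\ge n\ln b$. For the sign $+$, the relation $(n-1)a+b=n\bar x$ and the concavity of $\ln$ give $B\le n\ln\bar x$. These are the two outer inequalities. □

**Remark.** Suppose that $\sigma_x>0$, and that $b>0$, which is automatic for the sign $+$. Then $s\ne0$, and (2) vanishes if and only if each $z_i$ is $0$ or $s$. Since $\sum z_i=s$, exactly one of them is then $s$. Thus the bound is an equality precisely when $x$ is a permutation of $(a,\dots,a,b)$. This sample has mean $\bar x$ and standard deviation $\sigma_x$. Hence $B$ is the best possible bound in terms of $n$, $\bar x$ and $\sigma_x$, and so is $A$ whenever it is finite.

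## 4. Back to the barrier method

Let $n\ge2$ and let $\lambda\in\mathbb R^n$ be nonzero, with mean $\bar\lambda$, standard deviation $\sigma_\lambda$ and Euclidean norm $\|\lambda\|$. In [5], $\lambda$ is the spectrum of the scaled Newton direction, and the normalized variation of the barrier function along this direction is

$$\theta(t)=t(n\bar\lambda-\|\lambda\|^2)-\sum_i\ln(1+t\lambda_i).$$

Put

$$\alpha=\bar\lambda+\frac{\sigma_\lambda}{\sqrt{n-1}},\qquad\beta_1=\bar\lambda-\sigma_\lambda\sqrt{n-1},\qquad\beta_2=-\|\lambda\|.$$

The three explicit steps of [5] are obtained by minimizing

$$\theta_0(t)=t(n\bar\lambda-\|\lambda\|^2)-(n-1)\ln(1+t\alpha)-\ln(1+t\beta_1),$$

$$\theta_j(t)=\|\lambda\|^2\Big[\frac{t\beta_j-\ln(1+t\beta_j)}{\beta_j^2}-t\Big],\qquad j=1,2.$$

When $\beta_1=0$, the fraction in $\theta_1$ is understood as its limit $t^2/2$. The following comparison is part of [5, Proposition 3]. The function $g$ lets us prove it without differentiating.

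**Proposition 2.** *For all $t>0$, $\ \theta(t)\le\theta_0(t)\le\theta_1(t)\le\theta_2(t)\le+\infty$.*

*Proof.* Direct expansion gives

$$(n-1)\alpha+\beta_1=n\bar\lambda,\qquad(n-1)\alpha^2+\beta_1^2=\|\lambda\|^2. \tag{4}$$

In particular, $\beta_2\le\beta_1\le\alpha$. If $1+t\beta_1\le0$, then $\theta_0(t)=\theta_1(t)=\theta_2(t)=+\infty$. Assume therefore that $1+t\beta_1>0$.

The identities (3) hold for any real sample. Applied to $\lambda$ with the sign $-$, they give $|\lambda_i-\alpha|\le\alpha-\beta_1$, so $\lambda_i\ge\beta_1$. The numbers $x_i=1+t\lambda_i$ are thus positive, with mean $1+t\bar\lambda$ and standard deviation $t\sigma_\lambda$. For them, the inequality $A\le\sum\ln x_i$ reads $\theta(t)\le\theta_0(t)$.

Extend $g$ by $+\infty$ on $(-\infty,-1]$, which keeps it nonincreasing. By (1) and the first equality in (4),

$$\theta_0(t)=-t\|\lambda\|^2+t^2\big[(n-1)\alpha^2g(t\alpha)+\beta_1^2g(t\beta_1)\big],$$

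$$\theta_j(t)=-t\|\lambda\|^2+t^2\|\lambda\|^2g(t\beta_j),\qquad j=1,2.$$

The remaining inequalities follow from $g(t\alpha)\le g(t\beta_1)\le g(t\beta_2)$ and the second equality in (4). □

## References

Items [1, 2, 6, 7, 9] are credited from memory. No proof above depends on any reference.

[1] Z. Bai and G.H. Golub, Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices. *Ann. Numer. Math.* **4** (1997) 29–38.

[2] G. Bennett, Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* **57** (1962) 33–45.

[3] Z. Brady, Inequalities and higher order convexity. arXiv:1108.5249 (2011).

[4] V. Cîrtoaje, The equal variable method. *J. Inequal. Pure Appl. Math.* **8** (2007), Article 15.

[5] J.-P. Crouzeix and B. Merikhi, A logarithm barrier method for semi-definite programming. *RAIRO-Oper. Res.* **42** (2008) 123–139.

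[6] R. Grone, C.R. Johnson, E. Marques de Sá, and H. Wolkowicz, Improving Hadamard's inequality. *Linear Multilinear Algebra* **16** (1984) 305–322.

[7] Yu. Nesterov and A. Nemirovskii, *Interior-point polynomial algorithms in convex programming.* SIAM, Philadelphia (1994).

[8] B. Rodin, Variance and the inequality of arithmetic and geometric means. arXiv:1409.0162 (2014).

[9] C. Roos, T. Terlaky, and J.-Ph. Vial, *Interior point methods for linear optimization*, revised edition. Springer (2005).

[10] H. Wolkowicz and G.P.H. Styan, Bounds for eigenvalues using traces. *Linear Algebra Appl.* **29** (1980) 471–506.
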